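# Follow the Richest Account: Exact Ruin Bounds and Pareto Optimality in Survival Bandits with Real-Valued Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study survival bandits, in which rewards in $[-1,1]$ are added to a budget and play ends once the budget is exhausted. No policy is best on every instance, so the goal is Pareto optimality of the long-run reward. Riou, Honda and Sugiyama reached this goal for rewards in $\{-1,0,1\}$, answering a COLT 2019 open problem in that case. They conjectured that their policy, Exploit-UCB-Double, is Pareto optimal for all bounded rewards.

We prove the conjecture for every number of arms $K$ and every budget $B$. The main tool is an exact lower bound on ruin. Suppose all arms but one share a losing law, and the remaining arm has its Cramér tilt. Then pulling the arm with the largest cumulative reward minimizes the average ruin probability, whatever that law is. We also determine the minimax regret per round. For $B\ge2K$ it is $c_K/B\pm 2K^2/B^2$, for an explicit $c_K\sim K/(2e)$, and the same policy attains this bound.

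## 1 Introduction

Bandit theory usually lets a learner recover from any amount of early loss. Many learners cannot. An investor stops when the money is gone, and a clinical trial stops when the accumulated harm crosses a limit. Exploration then risks every future reward.

Perotto et al. [1] posed this *survival bandit* model as an open problem at COLT 2019. Riou, Honda and Sugiyama [2] showed that every policy has linear regret on some instance, and proposed Pareto optimality as the solution concept. Their policy gives each arm an account holding $B/K$, runs UCB on the arms that can afford a loss, and refills the accounts after large gains. They proved it Pareto optimal for rewards in $\{-1,0,1\}$.

For general rewards, their upper and lower bounds on ruin meet only after the budget is enlarged by $K+1$. Any gap in ruin probability is a linear gap in reward, so these bounds do not decide optimality. They left the following question as Conjecture 31 (arXiv numbering).

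> ***Is Exploit-UCB-Double Pareto optimal for arbitrary reward laws on $[-1,1]$?*** $\quad(\star)$

Our answer has two parts.

> **Goal #1: An exact ruin bound.** Find a lower bound that the policy attains with no slack in the budget.
>
> **Goal #2: Rigidity.** Show that a competitor that matches the policy on the hard instances cannot beat it elsewhere.

### 1.1 Why Real-Valued Rewards Are Harder: Three Obstacles

**A) Overshoot couples the arms.** With integer accounts and rewards, every account stops exactly at zero, and the ruin probability is a product over arms. With real rewards, one account can overshoot zero and consume what the others have left. The product formula fails, and the last few pulls form a control problem.

**B) Pulls do not commute.** Classical proofs of myopic optimality [3, 4, 5] exchange two consecutive pulls. Here a loss followed by a gain can be fatal when the reverse order is harmless. We instead exchange whole excursions above a running minimum, whose net effect is never positive. The Wiener–Hopf factorization then takes us back to single pulls.

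**C) The optimal rule is not unique.** A unique Bayes rule is undominated, but our problem has many Bayes rules. Pulls can be reordered, and ties can be broken in ways that change the ruin probabilities. Competitors may also depend on the horizon. We therefore need a quantitative charge for each harmful deviation.

### 1.2 Our Contributions

**Theorem 1.1 (Informal Main Result).** *The answer to $(\star)$ is yes. For each instance $F$ there are $K$ explicit instances such that any competitor that gains linearly on $F$ loses linearly on one of them.*

Theorem 4.1 is the formal statement. It also covers unequal splits of the budget. Theorem 4.2 gives the exact ruin bound, and Theorem 4.3 gives the minimax regret.

## 2 Preliminaries & Problem Setup

**The Survival Protocol.** There are $K\ge2$ arms and a budget $B>0$. An *instance* $F=(F_1,\dots,F_K)$ consists of laws on $[-1,1]$ with means $\mu_k$ and $\mu^*=\max_k\mu_k>0$. We exclude the law $\delta_0$, on which a policy can idle forever.

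Rewards are read from a table of independent variables $X_{k,m}\sim F_k$, where the $m$-th pull of arm $k$ returns $X_{k,m}$. Put $S_k(m)=\sum_{r\le m}X_{k,r}$. A policy chooses arm $I_t$ from its past observations and an independent random seed. Let $N_k(t)$ count the pulls of arm $k$ up to round $t$. The budget, ruin time and reward are
$$b_t=B+\sum_kS_k(N_k(t)),\qquad \tau=\inf\{t:b_t\le0\},\qquad \mathrm{Rew}_T(\pi;F)=\mathbb E_F[b_{T\wedge\tau}]-B .$$

**Performance Metrics.** As in [2], a learner is a sequence $\pi=(\pi^T)$ with one policy per horizon. The gain of a competitor $\tilde\pi$ over $\pi$ is
$$\mathrm{Gain}_T(F)=\big(\mathrm{Rew}_T(\tilde\pi^T;F)-\mathrm{Rew}_T(\pi^T;F)\big)/T .$$

**Definition 2.1.** The learner $\pi$ is *Pareto optimal* if the following holds for every $\tilde\pi$ and every infinite set $\mathcal T$ of horizons. If $\liminf_{T\in\mathcal T}\mathrm{Gain}_T(F)>0$ for some $F$, then $\liminf_{T\in\mathcal T}\mathrm{Gain}_T(F')<0$ for some $F'$.

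*Remark.* Reference [2] writes $\limsup_{T\to\infty}$ in both places. The two versions agree for competitors whose gains converge. For other competitors, gains and losses must be compared at the same horizons. Otherwise a competitor could copy $\pi$ at infinitely many horizons and never register a loss, and no learner would be Pareto optimal, even for integer rewards.

**Accounts and the Leader.** For $s\in\mathbb R^K$ write $b(s)=\sum_ks_k$, and let $e_k$ be the $k$-th basis vector. A *split* is a vector $a$ with $b(a)=B$. It defines accounts
$$s_k(t)=a_k+S_k(N_k(t)),$$
so that $b_t=b(s(t))$. The rule $\mathrm{Leader}(a)$ pulls the arm with the largest account and breaks ties by smallest index. Its ruin time is $\tau^a$.

**Test Instances.** A *test law* is a law $G$ on $[-1,1]$ with negative mean and $G((0,1])>0$. There is a unique $\gamma>0$ with $\int e^{\gamma x}G(dx)=1$. The Cramér tilt $G_\gamma(dx)=e^{\gamma x}G(dx)$ has a mean $\nu>0$.

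In the instance $F^{(k)}$, arm $k$ has law $G_\gamma$ and every other arm has law $G$. We write $\mathbb P_k$ for probability under $F^{(k)}$, and $\mathbb P_0$ when all arms have law $G$.

**Ladder Heights.** Consider a random walk from $0$ with steps of law $G$. Let $G_-$ be the law of its first value in $(-\infty,0]$ at a positive time. Let $G_+$ be the defective law of its first value in $(0,\infty)$. The Wiener–Hopf factorization [6, Chapter XII.3; 7, Theorem VIII.3.1] states that
$$\delta_0-G=(\delta_0-G_+)*(\delta_0-G_-).\tag{1}$$
Here $G_-$ is a probability law on $[-1,0]$, and $q:=1-\int e^{\gamma x}G_-(dx)>0$. Integrating $e^{\gamma x}$ in (1) gives
$$\int e^{\gamma x}G_+(dx)=1,\qquad\text{and hence}\qquad p:=G_+((0,1])<1.\tag{2}$$

**The Ladder Game.** Start from $z^0=s$, and let $H_1,H_2,\dots$ be independent with law $G_-$. Obtain $z^{m+1}$ by adding $H_{m+1}$ to a largest coordinate of $z^m$. Define
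$$\kappa=\min\{m\ge0:b(z^m)\le0\},\qquad \Phi(s)=\sum_ke^{\gamma s_k},\qquad V(s)=\mathbb E\,\Phi(z^\kappa).$$
The sorted vector evolves in the same way under any tie-breaking, so $V$ is symmetric. Also $0<V\le\Phi$, with $V=\Phi$ where $b(s)\le0$.

## 3 The Exploit-UCB-Double Algorithm

### 3.1 Algorithm Description

Algorithm 1 restates the policy of [2] in terms of accounts. Their parameters are $a_k=B/K$ and $h=nB^2$, where $n$ grows with the horizon.

> **Algorithm 1: Exploit-UCB-Double**
>
> **Input:** a split $a\ge0$ and a spacing $h$. Set $s\gets a$ and stage $j\gets0$.
>
> For $t=1,2,\dots$, while $b_{t-1}>0$:
>
> 1. **Refill.** If $b_{t-1}>(j+1)h$, increase $j$ by one and set every account to $b_{t-1}/K$.
> 2. **Learn.** Call arm $k$ *eligible* if $s_k\ge1$. If there is an eligible arm, pull the eligible arm with the largest index $\hat\mu_k+\sqrt{6\ln t/N_k(t-1)}$. Here $\hat\mu_k$ is the empirical mean, and unpulled arms have infinite index.
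> 3. **Fall back.** If no arm is eligible, pull the arm with the largest account.
> 4. Add the reward to the account of the pulled arm.
>
> All ties go to the lowest-numbered arm.

*Remark (Which conventions matter).* The proof uses the eligibility threshold $1$, the fallback before the first refill, and a fixed tie order in that fallback. The UCB constant and the fallback in later stages play no role.

## 4 Main Results and Analysis

### 4.1 Proof Sketch: Pricing Every Deviation

**1. Reduction to the leader.** Without refills, Algorithm 1 has the same ruin time as $\mathrm{Leader}(a)$. With refills, it also learns the best arm when it survives (Lemmas 4.1 and 4.2).

**2. An exact potential.** On the test instances, the weighted ruin probability of any policy equals $V(a)$ plus a sum of nonnegative charges. Pulling a leader costs nothing (Lemmas 4.3–4.5).

**3. From test instances to all instances.** A competitor that matches the leader on the test instances must be ruined on essentially every table that ruins the leader (Lemma 4.6). We choose $G$ to dominate every arm of $F$, which transfers this conclusion to $F$.

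### 4.2 Our Algorithmic Guarantee

**Theorem 4.1 (Pareto Optimality for All Bounded Rewards).** *Let $a\ge0$ be a split. Let $\pi^T$ be Algorithm 1 with $h=h_T$, where $h_T\to\infty$ and $h_T=o(T)$. Given an instance $F$, form the test instances $F^{(1)},\dots,F^{(K)}$ of*
$$G=\frac34\,\delta_{-1}+\frac1{4K}\sum_kF_k .\tag{3}$$
*Then, for every competitor $\tilde\pi$ and every infinite set of horizons $\mathcal T$,*
$$\liminf_{T\in\mathcal T}\mathrm{Gain}_T(F)>0\quad\Longrightarrow\quad\limsup_{T\in\mathcal T}\ \min_k\ \mathrm{Gain}_T(F^{(k)})<0 .$$
*In particular, $\pi$ is Pareto optimal.*

The theorem remains true if we exclude arms that never lose, or restrict rewards to a set containing $-1$. The test instances inherit both restrictions.

### 4.3 Key Lemmas

Proofs are in Appendix B. Call a rule *regular* if it never refills, pulls an eligible arm whenever one exists, and otherwise pulls the arm chosen by $\mathrm{Leader}(a)$ at the current accounts.

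**Lemma 4.1 (Free Reordering).** *For a split $a\ge0$, every regular rule has ruin time $\tau^a$ on every table.*

**Lemma 4.2 (Reward Rate).** *Under the hypotheses of Theorem 4.1, every instance satisfies*
$$\mathrm{Rew}_T(\pi^T;F)/T\longrightarrow\mu^*\,\mathbb P_F(\tau^a=\infty).$$

*Remark.* Optimality of the reward conditional on survival is due to [2]. We include a pathwise proof that covers our range of $a$ and $h_T$.

Now fix a test law $G$. Run independent $G$-walks from $s_1,\dots,s_K$. Let $Y_i(\ell)$ be the position of walk $i$ at its first visit to $(-\infty,\ell]$, allowing time zero. Define
$$\Psi_\ell(s)=\mathbb P\Big(\sum_iY_i(\ell)\le0\Big),\qquad d_j(s)=\int_{s_j}^\infty\gamma e^{\gamma\ell}\,\Psi_\ell(s)\,d\ell\quad\text{for }b(s)>0 .$$
Thus $d_j$ measures the risk that the budget runs out before arm $j$ becomes the leader.

**Lemma 4.3 (Ladder Exchange).** *Let $W=(\Phi-V)/q$ and $H\sim G_-$. If $b(s)>0$, then*
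$$W(s)-\mathbb E\,W(s+He_j)=e^{\gamma s_j}+d_j(s).$$
*Moreover, $d_j(s+xe_j)\le d_j(s)$ for $x\ge0$, and $d_j(s)=0$ if $s_j=\max_ks_k$.*

**Lemma 4.4 (The Charge for One Pull).** *Let $\Delta_j(s)=\mathbb E\,V(s+Xe_j)-V(s)$ with $X\sim G$. If $b(s)>0$, then*
$$q(1-p)\,d_j(s)\le\Delta_j(s)\le q\,d_j(s).$$

*Remark.* The ladder game completes every excursion that it starts. Lemma 4.4 shows that a policy gains nothing by abandoning an excursion and spending its temporary profit on another arm.

**Lemma 4.5 (Ruin Accounting).** *Let $a$ be any split, and write $\Delta(t)=\Delta_{I_{t+1}}(s(t))$. Every policy satisfies*
$$\sum_ke^{\gamma a_k}\,\mathbb P_k(\tau<\infty)=V(a)+\mathbb E_0\sum_{0\le t<\tau}\Delta(t).\tag{4}$$
*For each fixed $n\ge0$, as $T\to\infty$ and uniformly over policies $\pi$,*
$$\sum_ke^{\gamma a_k}\Big(1-\frac{\mathrm{Rew}_T(\pi;F^{(k)})}{\nu T}\Big)\ge V(a)+\mathbb E_0\sum_{0\le t<n\wedge\tau}\Delta(t)-o(1).\tag{5}$$

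**Lemma 4.6 (Rigidity).** *Suppose that, along an infinite set of horizons,*
$$\liminf_T\ \mathrm{Rew}_T(\tilde\pi^T;F^{(k)})/T\ \ge\ \nu\,\mathbb P_k(\tau^a=\infty)\qquad\text{for every }k .$$
*Run $\tilde\pi^T$ and $\mathrm{Leader}(a)$ on the same table, and let $\tilde\tau_T$ be the ruin time of $\tilde\pi^T$. Then $\mathbb P_0(\tau^a\le n<\tilde\tau_T)\to0$ along these horizons, for every $n$.*

*Remark.* The charges cannot detect how ties are broken. We therefore perturb the split by order $\eta$. A harmful tie-break then costs order $\eta$, while the original leader remains optimal up to $o(\eta)$.

### 4.4 Lower Bound: The Price of Not Knowing the Good Arm

**Theorem 4.2 (Exact Ruin Bound).** *For every test law $G$ and every split $a$,*
$$\min_\pi\ \sum_ke^{\gamma a_k}\,\mathbb P_k(\tau<\infty)=V(a),$$
*and $\mathrm{Leader}(a)$ attains the minimum. A policy attains it if and only if, $\mathbb P_0$-almost surely, $d_{I_{t+1}}(s(t))=0$ for all $t<\tau$.*

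For the equal split, the bound has a scheduling form. Assign jobs of sizes $-H_1,-H_2,\dots$ to the least loaded of $K$ machines until the total load reaches $B$. If the final loads are $L_1,\dots,L_K$, the least possible average ruin probability is
$$\frac1K\sum_k\mathbb E\,e^{-\gamma L_k}.$$
For rewards in $\{-1,0,1\}$ and integer $B/K$, this equals $e^{-\gamma B/K}$, in agreement with [2].

A Pareto-optimal learner can still have a poor worst case. To measure this, define
$$\rho^*(F)=\sup_{\tilde\pi}\limsup_T\frac{\mathrm{Rew}_T(\tilde\pi^T;F)}T,\qquad \mathcal R(\pi)=\sup_F\Big(\rho^*(F)-\liminf_T\frac{\mathrm{Rew}_T(\pi^T;F)}T\Big).$$

**Theorem 4.3 (Minimax Regret).** *Let $B\ge2K$ and $c_K=\max_{x>0}\frac x2(e^{-x/K}-e^{-x})$. Every learner satisfies*
$$\mathcal R(\pi)\ge \frac{c_K}B-\frac{2K^2}{B^2}.$$
*Algorithm 1, with the equal split and $h_T$ as in Theorem 4.1, satisfies*
$$\mathcal R(\pi)\le \frac{c_K}B+\frac{2K^2}{B^2}.$$

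Here $\frac K2(e^{-1}-e^{-K})\le c_K\le\frac K{2e}$. Both theorems are proved in Appendix C.

**Takeaway.** Following the richest account is exactly optimal on the test instances, overshoot included. This makes Exploit-UCB-Double Pareto optimal at every budget. The same policy has the minimax leading constant as $B/K\to\infty$.

## A Related Work

### A.1 Bandits with a Risk of Ruin

The closest work is [2]. The algorithm, the Pareto criterion, and the separation of reward into survival probability and reward given survival all come from there. Their ruin bounds also rest on a change of measure to losing arms. Other work on the model [8, 9] gives preliminary analyses and numerical methods. Conservative bandits [10] impose a related running constraint, but provide a default arm that restores the budget.

### A.2 Myopic Policies with One Good Arm

The prior under which exactly one arm is good goes back to Feldman [3] and Rodman [4], who proved myopic play optimal for expected total reward. Chen, Lin and Zhang [5] treat utilities of terminal wealth with two arms. On our test instances the posterior weight of arm $k$ is proportional to $e^{\gamma s_k}$, so the leader is the myopic arm. Theorem 4.2 is a result of this type for ruin, which depends on the entire path.

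### A.3 Exchange Arguments and Excursions

Exchanging blocks of pulls is standard in index theory [11]. Excursions and Wiener–Hopf methods appear in the study of discounted Lévy bandits [12]. We use these tools when all arms are stopped by one shared budget.

## B Deferred Proofs

We first record two bounds valid for every policy. Since $\mathrm{Rew}_T=\sum_{t\le T}\mathbb E[\mu_{I_t};\tau\ge t]$, for every $m$,
$$\mathrm{Rew}_T\le\mu^*\big(m+T\,\mathbb P(\tau>m)\big).\tag{6}$$

For $L>B$, let $\sigma_L=\min\{t:b_t\notin(0,L)\}$. Suppose every arm is negative with positive probability. Then, for some $c>0$, each pull returns at most $-c$ with conditional probability at least $c$. A run of $\lceil L/c\rceil$ such pulls forces an exit, so $\sigma_L$ has a geometric tail, uniformly over policies.

Now $\{\tau>m\}\subseteq\{\tau\ne\sigma_L\}\cup\{\sigma_L>m\}$. Taking $m=\lfloor\sqrt T\rfloor$ in (6) gives, for fixed $L$ and uniformly over policies,
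$$\mathrm{Rew}_T/T\le\mu^*\big(1-\mathbb P(\tau=\sigma_L)\big)+o(1).\tag{7}$$

### B.1 Proof of Lemma 4.1 (Free Reordering)

*Intuition. Ruin requires every account to fall below one first, and the order in which they fall is irrelevant.*

Let $m_k=\inf\{m\ge0:a_k+S_k(m)<1\}$, and let $\theta$ be the first time at which no arm is eligible. Before $\theta$, only eligible arms are pulled. All accounts are therefore nonnegative and one is at least $1$, so there is no ruin before $\theta$.

Arm $k$ is pulled at most $m_k$ times up to $\theta$. Hence $\theta=\sum_km_k$. If this is finite, the counts at $\theta$ are $(m_1,\dots,m_K)$ for every regular rule.

From $\theta$ on, at most one arm is eligible. Indeed, a pull changes one account, and a sole eligible arm is the arm pulled. A sole eligible arm is also the leader. All regular rules thus coincide from $\theta$ on. Finally, $\mathrm{Leader}(a)$ is regular. $\square$

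### B.2 Proof of Lemma 4.2 (Reward Rate)

*Intuition. By the first refill, the budget is so large that the best arm never loses its eligibility again.*

Fix a table on which $S_k(m)/m\to\mu_k$ for all $k$, and on which $\liminf_mS_k(m)=-\infty$ whenever $\mu_k\le0$. Almost every table qualifies, since no arm has law $\delta_0$. Constants and $o(\cdot)$ terms below may depend on the table, but not on $T$.

As $-1<b_{T\wedge\tau}\le B+T$, bounded convergence reduces the claim to
$$b_{T\wedge\tau}/T\to\mu^*\mathbf 1\{\tau^a=\infty\}.$$
If $\tau^a<\infty$, then $h_T>B+\tau^a$ for large $T$. No refill occurs, and Lemma 4.1 gives $\tau=\tau^a$. Assume from now on that $\tau^a=\infty$.

**Step 1: The first refill.** Let $\mu_+$ be the smallest positive mean. Let $t_1$ be the first time with $b_{t_1}>h_T$. Up to $t_1$ the algorithm is regular, so it is not ruined and pulls only arms with positive accounts. Arms with $\mu_k\le0$ thus receive at most a constant number $C_0$ of pulls.

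It follows that $b_t\ge\mu_+t-o(t)$ for $t\le t_1$. Since $b_t\le h_T+1$ in this range, $t_1=O(h_T)=o(T)$. Also $t_1\ge h_T-B\to\infty$.

**Step 2: The UCB comparison** [13]. Fix a best arm $*$. There are constants $t_0,C_1$ with the following property. If $t\ge t_0$, arm $*$ is eligible in round $t$, and a suboptimal arm $k$ is pulled, then $N_k(t-1)\le C_1\ln t$.

To see this, let $\epsilon$ be the smallest positive gap. For large $t$, the index of $*$ is at least $\mu^*-\epsilon/3$. At large counts this follows from the strong law, and at bounded counts from the growth of the bonus. For suitable $C_1$ and $t_0$, the index of $k$ is below $\mu_k+2\epsilon/3$ once $N_k(t-1)>C_1\ln t$.

**Step 3: The best arm stays eligible.** Since $\mu^*>0$, the strong law gives
$$\max_{m\le r}\ \sup_{m'\ge m}\big(S_*(m)-S_*(m')\big)=o(r).\tag{8}$$
For large $T$, we show by induction on $t\ge t_1$ that $b_t\ge\mu_+t/2$ and that $*$ is eligible in round $t+1$.

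By Steps 1 and 2 and the induction hypothesis, arms with nonpositive means have at most $C_0+K(C_1\ln t+1)$ pulls by time $t$. So $b_t\ge\mu_+t-o(t)\ge\mu_+t/2$. The latest refill before pull $t+1$ set the accounts to $b_r/K$ for some $r\in[t_1,t]$. By (8), the account of $*$ is at least $\mu_+r/(2K)-o(r)\ge1$. This completes the induction.

There is therefore no ruin, and suboptimal arms receive at most $t_1+K(C_1\ln T+1)=o(T)$ pulls. Hence $b_T/T\to\mu^*$. $\square$

### B.3 Proof of Lemma 4.3 (Ladder Exchange)

*Intuition. Moving arm $j$ to the front of the queue matters only if the game would have ended before its turn. In that case it displaces the last move.*

Let $\Lambda_m=\max_kz^m_k$ and $\beta_m=b(z^m)$, continuing the game past $\kappa$. Both sequences are nonincreasing, and $\mathbb E\kappa<\infty$. We have $\Phi(z^m)-\Phi(z^{m+1})=e^{\gamma\Lambda_m}(1-e^{\gamma H_{m+1}})$. Summing over $m<\kappa$ gives, for every $s$,
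$$W(s)=\mathbb E\sum_{m\ge0}e^{\gamma\Lambda_m}\mathbf 1\{\beta_m>0\}.$$

**Step 1: The exchange.** Let $M=\min\{m:\Lambda_m\le s_j\}$, which is almost surely finite. Take $H$ independent of the game. Coordinate $j$ is untouched in the first $M$ moves and is a largest coordinate of $z^M$. By the Markov property and symmetry,
$$W(s)=\mathbb E\Big[\sum_{m<M}e^{\gamma\Lambda_m}\mathbf 1\{\beta_m>0\}+e^{\gamma s_j}\mathbf 1\{\beta_M>0\}+W(z^M+He_j)\Big].$$
Since $H\le0$, the game from $s+He_j$ makes the same first $M$ moves. Thus
$$\mathbb E\,W(s+He_j)=\mathbb E\Big[\sum_{m<M}e^{\gamma\Lambda_m}\mathbf 1\{\beta_m+H>0\}+W(z^M+He_j)\Big].$$

The event $\{m<M\}$ and the variables $\Lambda_m,\beta_m$ depend only on $H_1,\dots,H_m$. In the expectation of the $m$-th summand we may therefore replace $H$ by $H_{m+1}$. Also,
$$\mathbf 1\{\beta_m>0\}-\mathbf 1\{\beta_{m+1}>0\}=\mathbf 1\{\kappa=m+1\},\qquad \{\beta_M\le0\}=\{\kappa\le M\}=\{\Lambda_{\kappa-1}>s_j\}.$$
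Subtracting the two expressions gives
$$W(s)-\mathbb E\,W(s+He_j)=e^{\gamma s_j}+\mathbb E\big(e^{\gamma\Lambda_{\kappa-1}}-e^{\gamma s_j}\big)^+ .\tag{9}$$

**Step 2: Identifying the last term.** We have $\Lambda_{\kappa-1}>\ell$ exactly when the total is nonpositive at the first moment that all coordinates are at most $\ell$. At that moment, each coordinate is at its own first visit to $(-\infty,\ell]$.

We may generate the game from independent stacks of $G_-$-steps, one for each coordinate. A $G$-walk started above $\ell$ first enters $(-\infty,\ell]$ at a descending ladder time. Its entrance position therefore has the same law as that of a $G_-$-walk. Hence $\mathbb P(\Lambda_{\kappa-1}>\ell)=\Psi_\ell(s)$, and the last term of (9) equals $d_j(s)$.

**Step 3: Monotonicity.** If $\ell\ge s_j+x$, walk $j$ stops at time zero from both $s$ and $s+xe_j$. So $\Psi_\ell(s+xe_j)\le\Psi_\ell(s)$. The range of integration also shrinks, which gives $d_j(s+xe_j)\le d_j(s)$. If $s_j$ is maximal, then $\Lambda_{\kappa-1}\le s_j$ and $d_j(s)=0$. $\square$

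### B.4 Proof of Lemma 4.4 (The Charge for One Pull)

*Intuition. Lemma 4.3 evaluates the descending factor of (1). The ascending factor cancels the exponential term and removes at most a fraction $p$ of the rest.*

Let $f(x)=W(s+xe_j)$ and $g(x)=f(x)-\mathbb Ef(x+H)$. These functions are locally bounded, and the measures in (1) have bounded support. By (1),
$$f(0)-\mathbb Ef(X)=g(0)-\int g\,dG_+ .$$
For $x\ge0$ we have $b(s+xe_j)>0$, so Lemma 4.3 gives $g(x)=e^{\gamma(s_j+x)}+d_j(s+xe_j)$. The exponential terms cancel by (2).

Finally, $V=\Phi-qW$ and $\mathbb E\,\Phi(s+Xe_j)=\Phi(s)$. Therefore
$$\Delta_j(s)=q\Big(d_j(s)-\int d_j(s+xe_j)\,G_+(dx)\Big).$$
By Lemma 4.3, the integral lies in $[0,\,p\,d_j(s)]$. $\square$

### B.5 Proof of Lemma 4.5 (Ruin Accounting)

*Intuition. The function $\Phi$ is a likelihood ratio. The ratio $V/\Phi$ equals one at ruin and is small when the budget is large.*

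**Step 1: A stopped identity.** Let $\mathbb Q=\sum_ke^{\gamma a_k}\mathbb P_k$. On the seed and the history up to time $t$, the density of $\mathbb P_k$ with respect to $\mathbb P_0$ is $e^{\gamma(s_k(t)-a_k)}$. The density of $\mathbb Q$ is therefore $\Phi(s(t))$.

Write $\sigma=\sigma_L$. By the definition of $\Delta$,
$$V(a)+\mathbb E_0\sum_{u<t\wedge\sigma}\Delta(u)=\mathbb E_0V(s(t\wedge\sigma))=\int\frac V\Phi\big(s(t\wedge\sigma)\big)\,d\mathbb Q .$$
Let $t\to\infty$. On the left we use monotone convergence, since $\Delta\ge0$. On the right we use bounded convergence. This gives
$$V(a)+\mathbb E_0\sum_{u<\sigma}\Delta(u)=\mathbb Q(\tau=\sigma)+\int_{\{b_\sigma\ge L\}}\frac V\Phi\big(s(\sigma)\big)\,d\mathbb Q .\tag{10}$$

**Step 2: The remainder is uniformly small.** Under $\mathbb P_k$, the variable
$$R=\max_{i\ne k}\ \sup_m\big(a_i+S_i(m)\big)$$
is almost surely finite and does not depend on the policy. On $\{b_\sigma\ge L\}$, the state $s=s(\sigma)$ satisfies $s_i\le R$ for $i\ne k$, and $s_k\ge L-(K-1)R$.

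Consider the ladder game from $s$. If only coordinate $k$ moves, then $z_k^\kappa\le s_k-L$. If another coordinate moves, then $z^\kappa_k\le R$. So $V(s)\le Ke^{\gamma R}+e^{\gamma(s_k-L)}$. Since $\Phi(s)\ge e^{\gamma s_k}$,
$$V(s)/\Phi(s)\le\min\big\{1,\ e^{-\gamma L}(1+Ke^{\gamma KR})\big\}.$$
By bounded convergence, the last term in (10) is at most some $\varepsilon_L$ that is independent of the policy and tends to $0$.

**Step 3: Conclusion.** As $L\to\infty$, we have $\sigma_L\uparrow\tau$ and $\mathbb Q(\tau=\sigma_L)\uparrow\mathbb Q(\tau<\infty)$. This proves (4).

For (5), take $L>B+n$, so that $\sigma_L\ge n\wedge\tau$. By (7), the left side of (5) is at least $\mathbb Q(\tau=\sigma_L)-o(1)$. Apply (10), and let first $T$ and then $L$ tend to infinity. $\square$

Since the leader pays no charge, (4) also gives
$$\sum_ke^{\gamma a_k}\mathbb P_k(\tau<\infty)\ \ge\ V(a)=\sum_ke^{\gamma a_k}\mathbb P_k(\tau^a<\infty)\qquad\text{for every policy.}\tag{11}$$

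### B.6 Proof of Lemma 4.6 (Rigidity)

*Intuition. To outlive the leader, a competitor must read a table entry that the leader never reads. Once ties are removed, we can charge the first such pull.*

For $\eta\in(0,1]$, define the split $a_k^\eta=a_k+\eta v_k$, where $v_k=(K+1)/2-k$. Put
$$w_k(m)=a_k+S_k(m),\qquad w^\eta_k(m)=a^\eta_k+S_k(m).$$
Let $\psi_k$ and $\psi^\eta_k$ be the ruin probabilities of $\mathrm{Leader}(a)$ and $\mathrm{Leader}(a^\eta)$ under $\mathbb P_k$.

**Step 1: The perturbation implements the tie order.** Let $\Gamma_n>0$ be the smallest nonzero value of $|w_i(m)-w_j(m')|$ over $i\ne j$ and $0\le m,m'\le n$. Set $\Gamma_n=\infty$ if there is none. On $\{\Gamma_n\ge K\eta\}$,
$$|w_i^\eta(m)-w^\eta_j(m')|\ge\eta\qquad(i\ne j,\ \ m,m'\le n).\tag{12}$$
On this event, strict comparisons between arms are preserved and ties are resolved in favor of the smaller index. So the two leaders make the same first $n$ pulls. Letting $\eta\downarrow0$ and then $n\to\infty$ gives
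$$\liminf_{\eta\downarrow0}\psi_k^\eta\ge\psi_k .\tag{13}$$

**Step 2: The total charge is $o(\eta)$.** By (11) at $a^\eta$,
$$r(\eta):=\sum_ke^{\gamma a_k^\eta}\psi_k-V(a^\eta)=\sum_ke^{\gamma a^\eta_k}(\psi_k-\psi^\eta_k)\ge0.$$
By (11) at $a$, we have $\sum_ke^{\gamma a_k}(\psi_k-\psi_k^\eta)\le0$. Subtracting $e^{\gamma\eta v_K}$ times this sum gives
$$r(\eta)\le\sum_ke^{\gamma a_k}\big(e^{\gamma\eta v_k}-e^{\gamma\eta v_K}\big)(\psi_k-\psi_k^\eta).$$
The coefficients are nonnegative and $O(\eta)$. So (13) yields $r(\eta)=o(\eta)$.

Let $s^\eta(t)$ be the competitor's accounts under the split $a^\eta$. This is only bookkeeping and does not affect its play. By (5) at $a^\eta$ and the hypothesis,
$$\limsup_T\ \mathbb E_0\sum_{t<n\wedge\tilde\tau_T}\Delta_{I_{t+1}}\big(s^\eta(t)\big)\le r(\eta).\tag{14}$$

**Step 3: The leader's state at ruin.** Work on the event
$$E=\{\tau^a\le n<\tilde\tau_T\}\cap\{\Gamma_n\ge K\eta\}.$$
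Here $\mathrm{Leader}(a^\eta)$ is ruined at time $\tau^a$, with counts $N_1^*,\dots,N^*_K$. Let $\lambda$ be the smallest account value from which it made a pull. We claim that, for every $i$,
$$w_i^\eta(m)\ge\lambda\ \text{ for }m<N_i^*,\qquad w_i^\eta(N_i^*)<\lambda.\tag{15}$$

The first inequality is the definition of $\lambda$. For the second, consider a moment when some arm $k$ is pulled from account value $\lambda$. By (12), all other accounts are strictly below $\lambda$, so those arms are never pulled again. The budget is positive at that moment and nonpositive at ruin. Hence account $k$ also ends below $\lambda$.

**Step 4: The competitor's first extra pull.** At time $\tau^a$ the competitor is alive. Its count vector therefore differs from $N^*$, although it has the same sum. So there is a time $t<\tau^a$ at which its counts satisfy $m_i\le N_i^*$ for all $i$, and its next pull is an arm $j$ with $m_j=N_j^*$.

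Write $s=s^\eta(t)$ and take $\ell\in[s_j,s_j+\eta)$. For each $i$, continue $w_i^\eta$ from index $m_i$, and let $Y_i$ be its position at the first visit to $(-\infty,\ell]$. Then $Y_j=s_j=w^\eta_j(N_j^*)$.

For $i\ne j$ and $m_i\le m<N_i^*$, (15) gives $w_i^\eta(m)>s_j$. By (12), $w^\eta_i(m)\ge s_j+\eta>\ell$. The first visit thus occurs at an index at least $N_i^*$. If it occurs later than $N_i^*$, then $Y_i\le\ell<w_i^\eta(N_i^*)$. In either case $Y_i\le w^\eta_i(N_i^*)$, so
$$\sum_iY_i\le\sum_iw_i^\eta(N^*_i)\le0 .$$

**Step 5: Charging that pull.** Define the event $\{\sum_iY_i\le0\}$ in the same way at every fixed time $t<n$, using $j=I_{t+1}$ and $\ell=s^\eta_j(t)+u$. Given the competitor's seed and history at time $t$, the unread entries are independent with law $G$. The conditional probability of this event is therefore $\Psi_\ell(s^\eta(t))$.

By Step 4, a union bound over $t$, and averaging over $u\in[0,\eta)$,
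$$\mathbb P_0(E)\le\frac1\eta\,\mathbb E_0\sum_{t<n\wedge\tilde\tau_T}\int_0^\eta\Psi_{s^\eta_{I_{t+1}}(t)+u}\big(s^\eta(t)\big)\,du .$$
All accounts in this sum are at least $\min_ka_k-K-n$. By Lemma 4.4, each integral is at most $C\,\Delta_{I_{t+1}}(s^\eta(t))$, where
$$C=\frac{e^{\gamma(n+K-\min_ka_k)}}{\gamma q(1-p)} .$$
Now (14) gives
$$\limsup_T\ \mathbb P_0(\tau^a\le n<\tilde\tau_T)\le\mathbb P_0(\Gamma_n<K\eta)+C\,r(\eta)/\eta .$$
Both terms vanish as $\eta\downarrow0$. $\square$

### B.7 Proof of Theorem 4.1 (Pareto Optimality)

*Intuition. Any event of the first $n$ rounds that is negligible under the test law is also negligible under $F$.*

The law (3) has mean at most $-1/2$. It puts mass on $(0,1]$ because $\mu^*>0$. So it is a test law.

Suppose the conclusion of the implication fails. Then there is an infinite $\mathcal T'\subseteq\mathcal T$ along which $\liminf\mathrm{Gain}_T(F^{(k)})\ge0$ for every $k$. By Lemma 4.2 on the test instances, the hypothesis of Lemma 4.6 holds along $\mathcal T'$.

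Fix $n$. The event $\{\tau^a\le n<\tilde\tau_T\}$ depends only on the seed and the first $n$ entries of each arm. Since $F_k\le4K\,G$ as measures,
$$\mathbb P_F(\tau^a\le n<\tilde\tau_T)\le(4K)^{Kn}\,\mathbb P_0(\tau^a\le n<\tilde\tau_T)\longrightarrow0\quad\text{along }\mathcal T'.$$
By (6),
$$\limsup_{T\in\mathcal T'}\ \mathrm{Rew}_T(\tilde\pi^T;F)/T\le\mu^*\,\mathbb P_F(\tau^a>n).$$
Let $n\to\infty$ and apply Lemma 4.2 to $F$. We obtain $\limsup_{T\in\mathcal T'}\mathrm{Gain}_T(F)\le0$, which contradicts the premise. $\square$

## C Lower Bound

### C.1 Proof of Theorem 4.2 (Exact Ruin Bound)

The value of the minimum and the optimality of the leader are (11). By (4), a policy attains the minimum exactly when all its charges vanish $\mathbb P_0$-almost surely. By Lemma 4.4, $\Delta_j(s)=0$ if and only if $d_j(s)=0$. $\square$

### C.2 Proof of Theorem 4.3 (Minimax Regret)

*Intuition. A large drift makes survival easy, and a small drift makes it worth little. The worst drift is of order $K/B$.*

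**Step 1: Lower bound.** Let $x$ attain $c_K$. The logarithmic derivative of $x(e^{-x/K}-e^{-x})$ is at most $2/x-1/K$, so $x\le2K$. Put $\gamma=x/B\le1$.

Let $G$ be the law on $\{-1,1\}$ with $G(\{1\})=1/(1+e^\gamma)$. Its exponent is $\gamma$, and $\nu=\tanh(\gamma/2)$. The ladder game ends with total greater than $-1$, so Jensen's inequality gives $V(a)\ge Ke^{-\gamma/K}$. Apply (5) with the equal split and $n=0$. For every learner there is a $k$ with
$$\liminf_T\ \mathrm{Rew}_T(\pi^T;F^{(k)})/T\le\nu\big(1-e^{-\gamma(B+1)/K}\big).$$

Under $\mathbb P_k$, the process $e^{-\gamma S_k(m)}$ is a martingale. By the maximal inequality, always pulling arm $k$ has ruin probability at most $e^{-\gamma B}$. Hence $\rho^*(F^{(k)})\ge\nu(1-e^{-\gamma B})$. Using $\gamma/2-\gamma^3/24\le\nu\le\gamma/2$ and $\gamma\le2K/B$,
$$\mathcal R(\pi)\ge\nu\Big(e^{-x/K}-e^{-x}-\frac\gamma K\Big)\ge\frac{c_K}B-\frac{\gamma^3}{24}-\frac{\gamma^2}{2K}\ge\frac{c_K}B-\frac{2K^2}{B^2}.$$

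**Step 2: Upper bound.** Fix $F$. The proof of Lemma 4.1 shows that ruin of the leader requires every account to fall below $1$. If some arm never loses, then $\tau^a=\infty$, and the regret is zero by Lemma 4.2.

Otherwise, let $\gamma\in(0,\infty)$ be the largest number with $\min_k\mathbb E e^{-\gamma X_{k,1}}\le1$. Then $\mathbb Ee^{-\gamma X_{k,1}}\ge1$ for every arm, with equality for some arm $k^\circ$. This has three consequences.

1. By convexity, $1\le\cosh\gamma-\mu^*\sinh\gamma$. So $\mu^*\le\tanh(\gamma/2)\le\gamma/2$.
2. The maximal inequality for arm $k^\circ$ gives $\mathbb P_F(\tau^a<\infty)\le e^{-\gamma(B/K-1)}$.
3. Under any policy, $e^{-\gamma b_{t\wedge\sigma_L}}$ is a bounded submartingale. So $e^{-\gamma B}\le e^\gamma\,\mathbb P_F(\tau=\sigma_L)+e^{-\gamma L}$. By (7) and $L\to\infty$, we get $\rho^*(F)\le\mu^*(1-e^{-\gamma(B+1)})$.

Put $x=\gamma B$. By Lemma 4.2 and $B\ge2K$, the regret on $F$ is at most
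$$\frac\gamma2\big(e^{-\gamma(B/K-1)}-e^{-\gamma(B+1)}\big)\le\frac{c_K}B+\frac{x^2\big(e^{-x/(2K)}+e^{-x}\big)}{2B^2}\le\frac{c_K}B+\frac{16K^2+4}{2e^2B^2}\le\frac{c_K}B+\frac{2K^2}{B^2}.\qquad\square$$
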